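# Signal Strength Estimation in Logistic Regression with a Fixed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension is proportional to the sample size, inference in logistic regression passes through an estimate of the signal strength. The available estimates rely on a Gaussian or Gaussian-like law for the covariates. We show that no such law is needed. For a deterministic design and deterministic coefficients, we construct an estimator whose bias vanishes, a consistent estimator of the signal strength, and Wald intervals that are valid for all but a vanishing fraction of the coefficients. There are two main conditions. Weighted hat matrices must have small off-diagonal entries, and the variance of each fitted log-odds must lie below an explicit constant; a classical leave-one-out variance of at most 6/5 suffices. Some condition of each kind is unavoidable. The estimator is the unique solution of a monotone system that agrees with Firth's correction to first order.

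## 1. Introduction

Classical inference for logistic regression is conditional on the covariates, so it needs no model for them. Let $X\in\mathbb R^{n\times p}$ be a deterministic matrix of rank $p$ with nonzero rows $x_i^\top$, and let the responses be independent with

$$\mathbb P(Y_i=1)=\rho'(u_i),\qquad u=X\beta_*,\qquad \rho(t)=\log(1+e^t).\tag{1}$$

The signal strength is $\kappa^2=n^{-1}\|u\|^2$. When $p/n$ does not vanish, the maximum likelihood estimator is biased, and the plug-in estimate of $\kappa$ is inconsistent.

For Gaussian covariates, Sur & Candès (2019) showed that the bias is a scalar inflation of $\beta_*$, determined by $\kappa$ and $p/n$. This reduces inference to estimating $\kappa$. They estimated it from the separability frontier, and Yadlowsky et al. (2021) used leave-one-out predictions. Li & Liu (2026) combined the penalty $\lambda\|X\beta\|^2$ with data splitting and proved consistency for an unknown covariance, under an identifiability assumption. They left non-Gaussian designs open.

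Each of these methods inverts a scalar map computed under the Gaussian law. A fixed design supplies no such map. The bias need not be parallel to $\beta_*$, and the $u_i$ can have any empirical distribution. It is not even clear that $\kappa$ can be estimated, because each success probability is sampled only once. To our knowledge, no consistent estimator was known for deterministic $X$ and $\beta_*$ with $p/n$ bounded away from zero.

### 1.1. Contributions

**First**, we define an estimator by modifying the inverse link separately at each observation. It does not take $\kappa$ as an input. A stabilized version exists and is unique for every data set (Theorem 3.1).

**Second**, we prove that its bias vanishes and that its approximate leave-one-out predictions behave like $N(u_i,\tau_i)$ variables, with variances $\tau_i$ that we estimate consistently. This gives a consistent estimator of $\kappa$ (Theorem 5.1) and confidence intervals for the coefficients (Theorem 5.3). All probabilities are over the responses alone.

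**Third**, we examine the conditions. The design condition holds for almost every well-conditioned realization of independent sub-Gaussian rows, which may have different laws and dependent entries. At $\beta_*=0$ with equal leverages, the variance condition allows $p/n\le0.3$. For $p/n>1/2$, no test can distinguish $\kappa=0$ from $\kappa\ge1$ (Section 4).

### 1.2. Related work

**Estimation of signal strength.** Further methods for Gaussian or Gaussian-like covariates appear in Bellec (2025), Chen, Liu & Mukherjee (2024) and Sterzinger (2026). Zhao & Candès (2022) propose a resized bootstrap for general covariates and support it by simulation. Yaakoubi et al. (2026) study how the Gaussian formulas fail for other random designs.

**Fixed designs.** The classical theory requires $p/n\to0$ (Portnoy, 1988). For linear models in the proportional regime, Lei, Bickel & El Karoui (2018) prove asymptotic normality of M-estimators about their means, and Kline, Saggio & Sølvsten (2020) estimate quadratic forms in the coefficients. The latter start from the unbiasedness of least squares, which has no counterpart in (1).

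**Ideas we borrow.** Identity (2) below is the conditional score of Stefanski & Carroll (1987), developed for measurement error. Equations (3) have the form of the adaptive TAP equations (Opper & Winther, 2001) for binary vectors $y$ constrained by $X^\top y=X^\top Y$. We construct an approximate solution by iteration, as in Bolthausen (2014). The iteration uses divergence-free nonlinearities, as do Ma & Ping (2017) and Dudeja, Lu & Sen (2023). Our criterion for normality is a version of the contraction criterion of Nualart & Peccati (2005).

## 2. Overview of theory and estimation method

Fix scalars $u$ and $t\ge0$. Let $Y\sim\mathrm{Bern}(\rho'(u))$ and $Z\sim N(0,t)$ be independent, and put $\Delta=u+Z+t(Y-\frac12)$. Bayes' rule gives $\mathbb P(Y=1\mid\Delta)=\rho'(\Delta)$ for every $u$. With Gaussian integration by parts, it follows that $\psi=Y-\rho'(\Delta)$ satisfies

$$\mathbb E\psi=0,\qquad \mathbb E\psi^2=a(u,t):=\mathbb E\rho''(\Delta),\qquad \mathbb E[\psi Z]=-t\,a(u,t).\tag{2}$$

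Suppose that the leave-one-out prediction $\omega_i$ were $N(u_i,t_i)$. By (2), the fitted probability $m_i=\rho'(\omega_i+t_i(Y_i-\frac12))$ would leave a residual of mean zero, so no bias would be passed to the other observations. The variance of the residual equals its expected negative slope in $\omega_i$. This suggests that $t_i$ also governs the usual leave-one-out relation $\omega_i=x_i^\top\beta-t_i(Y_i-m_i)$. After substituting that relation, $Y_i$ cancels, and we arrive at

$$\begin{gathered}X^\top(Y-m)=0,\qquad \operatorname{logit}m_i=x_i^\top\beta+t_i(m_i-\tfrac12),\\ t_i=x_i^\top\Big(\sum_{j\ne i}d_jx_jx_j^\top\Big)^{-1}x_i,\qquad d_i=\frac{w(m_i)}{1-t_iw(m_i)},\end{gathered}\tag{3}$$

where $w(m)=m(1-m)$. Expanding to first order in $t$ gives the adjusted score of Firth (1993).

This reasoning is circular, and the proof breaks the circle in two steps. Using the unknown $\beta_*$, we first construct an approximate solution of (3) that has the conjectured distribution. A deterministic monotonicity inequality, valid for $t_i\le2$, then forces the estimator to be close to it.

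**Notation.** Operations on vectors are entrywise. We write $\langle v\rangle=n^{-1}\sum_iv_i$ and $|v|_n=\langle v^2\rangle^{1/2}$. For weights $d$, let
$$G(d)=X\big(X^\top\operatorname{diag}(d)X\big)^{-1}X^\top,\qquad H=G(\mathbf 1).$$
Matrix norms are operator norms unless marked $F$.

## 3. An estimator for fixed designs

Equations (3) have no solution when the data are separable. To obtain an estimator that is always defined, we add the penalty of Li & Liu (2026) and cap $t_i$ at 2. For $0<\lambda\le1$, solve

$$\begin{gathered}X^\top(Y-\hat m-\lambda X\hat\beta)=0,\qquad \operatorname{logit}\hat m_i=x_i^\top\hat\beta+(\hat\tau_i-2\hat\nu_i)(\hat m_i-\tfrac12),\\ r_i=x_i^\top\Big(\lambda^6X^\top X+\sum_{j\ne i}\hat d_jx_jx_j^\top\Big)^{-1}x_i,\qquad \hat\tau_i=\min(r_i,2),\\ \hat\nu_i=\log\frac{r_i}{\hat\tau_i},\qquad \hat d_i=\frac{e^{-\hat\nu_i}w(\hat m_i)}{1-\hat\tau_iw(\hat m_i)}.\end{gathered}\tag{4}$$

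The variable $\hat\nu_i$ is a multiplier for the cap. When $\lambda=0$ and no cap is active, (4) reduces to (3).

**Theorem 3.1.** *For every $X$, $Y$ and $\lambda\in(0,1]$, system (4) has a solution, and $(\hat\beta,\hat m,\hat\tau)$ is unique. System (3) has at most one solution with $\max_it_i\le2$.*

## 4. On the conditions for consistency

### 4.1. The design

For an $n\times n$ matrix $M$, let $\varepsilon(M)=n^{-1}\sum_i\max_{j\ne i}|M_{ij}|$. This seminorm is at most $\min(\|M\|,\,n^{-1/2}\|M\|_F)$.

**Assumption 4.1** (Diffuse design). For every $t\in(0,1)$, $\ \sup_{d\in[t,1]^n}\varepsilon(G(d))\to0$.

In words, a typical fitted value in weighted least squares is not strongly influenced by any single other observation. The leverages may be unequal and need not be small.

**Proposition 4.2.** *Let $p\le n$ and $x_i=M\tilde x_i$, where $M$ is invertible and the $\tilde x_i$ are independent, uniformly sub-Gaussian vectors. Suppose that, for some $c_0>0$, almost surely $\sum_i\tilde x_i\tilde x_i^\top\succeq c_0nI$ for all large $n$. Then Assumption 4.1 holds almost surely.*

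### 4.2. The variances

The deterministic counterpart of (3) is

$$\tau_i=x_i^\top\Big(\sum_{j\ne i}\bar d_jx_jx_j^\top\Big)^{-1}x_i,\qquad \bar d_i=\frac{a(u_i,\tau_i)}{1-\tau_i\,a(u_i,\tau_i)}.\tag{5}$$

**Assumption 4.3.** There is a constant $c\in(0,1)$ such that $\langle u^4\rangle\le1/c$, and (5) has a solution $\tau\in[0,2-c]^n$ with $J:=\sum_i\bar d_ix_ix_i^\top\succeq cX^\top X$.

The assumption can be verified from the Fisher information $J_0=\sum_i\rho''(u_i)x_ix_i^\top$.

**Proposition 4.4.** *We have $a(u,t)\ge e^{-t/4}\rho''(u)$. Assumption 4.3 holds if $\langle u^4\rangle$ is bounded, $J_0\succeq c_0X^\top X$ for some $c_0>0$, and*
$$\max_i\ x_i^\top\big(J_0-\rho''(u_i)x_ix_i^\top\big)^{-1}x_i\le6/5.$$

If $\beta_*=0$ and all leverages equal $p/n$, a constant $\tau$ solves (5) when $\tau\,a(0,\tau)=p/n$. Since $2a(0,2)\ge e^{-1/2}/2>0.3$, Assumption 4.3 then holds for $p/n\le0.3$.

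### 4.3. Two obstructions

**Proposition 4.5.**

1. *Fix $k\ge6$, and let $X$ be the one-way layout with $p=n/k$ groups of size $k$. Every $\beta_*\in[-1,1]^p$ satisfies Assumption 4.3, yet no estimator of $\kappa$ is uniformly consistent on this set.*
2. *Let $X$ be arbitrary, and suppose that the data are separable with probability $\pi$ under $\beta_*$. For every $L$, some mixture of models with signal strength at least $L$ is within total variation distance $1-\pi+1/n$ of the law of $Y$.*

Part 1 shows that Assumption 4.1 cannot be deleted, however small the constant $p/n$ is.

Part 2 shows that estimation from separable data, as in Li & Liu (2026), must use either the randomness of the design or a prior restriction on $\beta_*$. For $\beta_*=0$, rows in general position and $\liminf p/n>1/2$, we have $\pi\to1$ by Cover (1965).

## 5. Estimating the signal strength and the coefficients

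### 5.1. Signal strength

Define

$$\hat\omega_i=x_i^\top\hat\beta-\hat\tau_i(Y_i-\hat m_i),\qquad \hat\kappa^2=\frac1n\sum_{i=1}^n\big(\hat\omega_i^2-\hat\tau_i\big).\tag{6}$$

A function $\Psi$ is *pseudo-Lipschitz* if $|\Psi(y)-\Psi(y')|\le C(1+\|y\|+\|y'\|)\|y-y'\|$. Limits in this section are taken as $n\to\infty$ and then $\lambda\to0$. Thus $T\xrightarrow{\mathbb P}0$ means $\lim_{\lambda\to0}\limsup_n\mathbb P(|T|>\delta)=0$ for every $\delta>0$.

**Theorem 5.1.** *Under Assumptions 4.1 and 4.3:*

1. *The bias vanishes: $n^{-1}\|X(\mathbb E\hat\beta-\beta_*)\|^2\to0$.*
2. *For every pseudo-Lipschitz $\Psi$, with $N\sim N(0,1)$ independent of $Y$,*
$$\frac1n\sum_i\Psi(u_i,Y_i,\hat\omega_i,\hat\tau_i)-\frac1n\sum_i\mathbb E\,\Psi\big(u_i,Y_i,u_i+\sqrt{\tau_i}N,\tau_i\big)\xrightarrow{\mathbb P}0.$$
3. *$\hat\kappa^2-\kappa^2\xrightarrow{\mathbb P}0$. Moreover, there is a sequence $\lambda_n\to0$, depending only on the designs and on $c$, for which $\hat\kappa^2$ is consistent uniformly over all $\beta_*$ satisfying Assumption 4.3.*
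4. *Fix $L$, and let $\mathcal A$ be the event that (3) has a solution with $\max_it_i\le2$ and $\langle(X\beta)^4\rangle\le L$. On $\mathcal A$, the convergences in probability in parts 2 and 3 also hold for this unpenalized solution.*

*Remark 5.2.* Part 2 recovers more than $\kappa$. For each real $s$, the average $\langle e^{\mathrm is\hat\omega+s^2\hat\tau/2}\rangle$ is consistent for $\langle e^{\mathrm isu}\rangle$, so the whole empirical distribution of the true log-odds can be estimated. Part 4 involves no penalty parameter, and the event $\mathcal A$ is observable.

### 5.2. Confidence intervals

Let $\hat s_k^2$ be the $k$th diagonal entry of $\big(\sum_i(\hat d_i+\lambda^{1/5})x_ix_i^\top\big)^{-1}$.

**Theorem 5.3.** *Let Assumptions 4.1 and 4.3 hold, with $p\ge cn$. Suppose that the correlation matrix of $(X^\top X)^{-1}$ has bounded norm, and assume the Lindeberg condition*
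$$\frac1p\sum_k\frac{\max_i|(J^{-1}x_i)_k|}{\sqrt{(J^{-1})_{kk}}}\to0.$$
*Then*
$$\frac1p\sum_{k=1}^p\ \sup_y\left|\mathbb P\left(\frac{\hat\beta_k-\beta_{*,k}}{\hat s_k}\le y\right)-\Phi(y)\right|\to0.$$

Hence $\hat\beta_k\pm1.96\,\hat s_k$ has asymptotic coverage 95% for all but a vanishing fraction of the coordinates. The asymptotic variance is $(J^{-1})_{kk}$. By Proposition 4.4, it is at most $\sqrt e$ times the Cramér–Rao bound $(J_0^{-1})_{kk}$.

## 6. Discussion

For diffuse designs with moderate prediction variances, the signal strength can be estimated conditionally on the covariates. The usual order of the argument is reversed: the bias is removed without knowing $\kappa$, and $\kappa$ is then read off from the fit.

Several questions remain. The proof gives no rate, so $\lambda_n$ is not explicit, and Theorem 5.3 does not cover every prescribed coordinate. The constant 2 is where our monotonicity inequality stops, and we do not claim that it is the statistical threshold. At $\beta_*=0$, our positive and negative results leave a gap between roughly $p/n=0.3$ and $p/n=0.5$. We have not studied algorithms for (4) or its finite-sample accuracy.

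## A. Proof of Theorem 3.1: monotonicity

Call $(m,h,\nu)$ a *state* if $0<m<1$, $0\le h\le2w(m)$, $\nu\ge0$, and $\nu=0$ unless $h=2w(m)$. To a state attach
$$\eta=\theta(m,h)-\nu(1-2m),\qquad d=\frac{e^{-\nu}w(m)}{1-h},\qquad\text{where }\ \theta(m,h)=\operatorname{logit}m+\frac{h(1-2m)}{2w(m)}.$$

**Lemma A.1.** *Any two states satisfy*
$$(m-m')(\eta-\eta')-\tfrac12(h-h')\log\frac d{d'}\ \ge\ 2(m-m')^2-(h-h')^2+\nu\big(w(m')-\tfrac12h'\big).$$

*Proof.* We split the left side into three parts.

Consider first the map $(m,h)\mapsto(\theta,-\frac12\log w)$ on the convex set $\{0\le h\le2w(m)\}$. The off-diagonal entries of its Jacobian are opposite, and the lower right entry is zero. With $t=h/w\in[0,2]$, the upper left entry is
$$\partial_m\theta=\frac{1-t/2}{w}+t\ge4-t\ge2.$$
Integrating along a segment shows that this map contributes at least $2(m-m')^2$.

The term containing $\nu$ is $\nu\,\nabla\chi(m,h)\cdot(m-m',h-h')$, where $\chi=h/2-w(m)$. Since $\chi$ is convex and $\nu\chi(m,h)=0$, the term is at least $-\nu\chi(m',h')$. The same argument shows that the term containing $\nu'$ is nonnegative.

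The remaining term is $\frac12(h-h')\log\frac{1-h}{1-h'}$. It is at least $-(h-h')^2$, because $h,h'\le\frac12$. ∎

For positive weights $d$ and $s\ge0$, define the leverages $h^s(d)_i=d_i\,G(d+s)_{ii}$. Put $\phi(x,y)=(x-y)^2/(x+y)$.

**Lemma A.2.** *If $h=h^s(d)$ and $h'=h^s(d')$, then $\frac12\sum_i(h_i-h_i')\log(d_i/d_i')\ge\sum_i\phi(h_i,h_i')$.*

*Proof.* First let $s=0$. Put $M=\sum d_ix_ix_i^\top$ and $\ell_i=x_i^\top M^{-1}x_i$, and define $M',\ell'$ likewise. The unit vectors $y_i=M^{-1/2}x_i/\sqrt{\ell_i}$ satisfy $\sum h_iy_iy_i^\top=I$. With $T=M^{1/2}M'^{-1}M^{1/2}$, Jensen's inequality gives
$$\sum_ih_i\log\frac{\ell_i'}{\ell_i}=\sum_ih_i\log(y_i^\top Ty_i)\ge\operatorname{tr}\log T=\log\frac{\det M}{\det M'}.$$
(This is the Ball–Barthe argument from convex geometry.) Add the same inequality with $d$ and $d'$ exchanged, and use $\ell=h/d$:
$$\sum_i(h_i-h_i')\log(d_i/d_i')\ge\sum_i(h_i-h_i')\log(h_i/h_i').$$
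For $s>0$, apply this after appending a second copy of each row with weight $s$. The copies contribute zero on the left and nonnegative terms on the right, so the inequality persists. Finally, $(x-y)\log(x/y)\ge2\phi(x,y)$. ∎

**Existence.** Given $d\in[0,\frac12]^n$, compute $r,\hat\tau,\hat\nu$ from (4). Since $\hat\tau_i-2\hat\nu_i\le2$ and $\operatorname{logit}'\ge4$, the second equation defines $\hat m_i$ as a smooth increasing function of $x_i^\top\hat\beta$. The first equation is then the stationarity condition of a strongly convex function, so it determines $\hat\beta$ continuously. The last equation returns a new $d\in[0,\frac12]^n$. Brouwer's theorem gives a fixed point.

**Uniqueness.** For any solution, put $\hat h=\hat\tau\,w(\hat m)$ and $\hat\eta=X\hat\beta$. Then $(\hat m_i,\hat h_i,\hat\nu_i)$ is a state with attached values $(\hat\eta_i,\hat d_i)$. By the Sherman–Morrison formula,
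$$h^{\lambda^6}(\hat d)_i=\frac{\hat d_ir_i}{1+\hat d_ir_i}=\hat h_i.$$
Two solutions satisfy $H(m-m')=-\lambda(\eta-\eta')$. Lemmas A.1 and A.2 therefore give
$$-\lambda\|\eta-\eta'\|^2\ge2\|m-m'\|^2+\sum_i(h_i-h_i')^2\Big(\frac1{h_i+h_i'}-1\Big).$$
Since $h_i,h_i'\le\frac12$, this forces $m=m'$, $h=h'$ and $\eta=\eta'$. For (3), the same argument with $\lambda=0$ and $\nu=0$ gives $m=m'$ and $h=h'$, and these determine $t$ and $\eta$. ∎

## B. Gaussian approximation for a diffuse design

In Appendices B–D, Assumptions 4.1 and 4.3 are in force. Constants $C$ do not depend on $n$, $\lambda$, $s$ or the observation index.

An *array* is a sequence, indexed by $n$, of random vectors in $\mathbb R^n$. Put $\|U\|_*^2=\limsup_n\mathbb E|U|_n^2$, and write $U\simeq U'$ if $\|U-U'\|_*=0$. Call $U$ *uniformly square integrable* (u.s.i.) if $\|U1\{|U|>L\}\|_*\to0$ as $L\to\infty$.

### B.1. The interaction matrix

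Let $a_i=a(u_i,\tau_i)$, $q_i=1-\tau_ia_i\in[\frac12,1]$ and $\bar G=G(\bar d)$. Then $\|\bar G\|\le1/c$, and (5) with Sherman–Morrison gives $\bar G_{ii}=\tau_iq_i$. Define
$$K_{ij}=\frac{\bar G_{ij}}{q_iq_j}\quad(i\ne j),\qquad K_{ii}=0.$$
This matrix has bounded norm. From $\bar G\operatorname{diag}(\bar d)\bar G=\bar G$ and $\bar G^2\preceq\bar G/c$,

$$\sum_jK_{ij}^2a_jq_j=\tau_i,\qquad\sum_jK_{ij}^2\le C\tau_i.\tag{7}$$

For every vector $f$ we have $\bar G(f/q)=q\,(Kf)+\tau f$. Also $X^\top(I-\operatorname{diag}(\bar d)\bar G)=0$. These two identities show that

$$Z\simeq Kf,\quad\psi=f-aZ\qquad\Longrightarrow\qquad Z+\tau\psi\simeq\bar G(f/q),\quad H\psi\simeq0.\tag{8}$$

For $\|b\|_\infty\le1$ and fixed small $t>0$, the resolvent identity gives, in operator norm,
$$G(\bar d+2t+tb)=\bar G-t\,\bar G\operatorname{diag}(2+b)\bar G+O(t^2).$$
Assumption 4.1 applies to the left side after rescaling. Letting $n\to\infty$ and then $t\to0$ gives $\varepsilon(\bar G)\to0$. Subtracting the case $b=0$ and dividing by $t$ gives $\varepsilon(\bar G\operatorname{diag}(b)\bar G)\to0$ in the same way. Hence, for all bounded deterministic $b$,

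$$\varepsilon(K)\to0,\qquad\varepsilon(K\operatorname{diag}(b)K)\to0.\tag{9}$$

### B.2. Statement

Let $g_j=(g_j^1,g_j^2,g_j^3)$, $j\le n$, be independent standard Gaussian vectors. Realize the responses as $Y_j=1\{\Phi(g_j^1)\le\rho'(u_j)\}$. Write $\mathbb E_3$ for integration over $g^3$ alone.

A tuple of arrays $Z=(Z^1,\dots,Z^k)$ has *profile* $(\Sigma_j)$ if the $\Sigma_j$ are bounded positive semidefinite matrices and $n^{-1}\sum_j\|\mathbb EZ_jZ_j^\top-\Sigma_j\|\to0$. Let $\gamma_j$ denote expectation under $(g_j,z)\sim N(0,I_3\oplus\Sigma_j)$.

A family of functions $F_j(Y_j,g_j,z)$ is *admissible* if, uniformly in $j$, $n$ and the value of $Y_j$, it has linear growth in $(g_j,z)$ and is Lipschitz on each ball. It is *centered* if $\gamma_jF_j=0$ and $\gamma_j(zF_j)=0$. We also write $F$ for the array obtained by substituting $z=Z_j$.

**Proposition B.1.** *There is a $\|\cdot\|_*$-closed linear space $\mathcal Z$ of u.s.i. arrays with the following properties. Let $Z$ be a tuple from $\mathcal Z$ with a profile, and let $F,F'$ be admissible. Let $R$ be a deterministic matrix with bounded norm, $n$ columns and at most $n$ rows.*

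*(a) $\mathbb EF\simeq\gamma F$, and $\langle F-\gamma F\rangle\to0$ in $L^2$.*

*(b) If $F$ and $F'$ are centered, then $KF\in\mathcal Z$, and*
$$\frac1n\sum_i\Big|\mathbb E(RF)_i(RF')_i-\sum_jR_{ij}^2\,\gamma_j(F_jF_j')\Big|\to0.$$

*(c) Let $F$ be centered and $n^{-1}\sum_i\max_j|R_{ij}|\to0$. Outside a set of $o(n)$ indices, the $W_2$ distance from the law of $(RF)_i$ to $N(0,\sum_jR_{ij}^2\gamma_jF_j^2)$ tends to zero. For any deterministic unit vectors $v_i\in\mathbb R^n$,*
$$\frac1n\sum_i\mathbb E\Big(\mathbb E_3\big[(v_i^\top g^3)(RF)_i\big]-\sum_jR_{ij}v_{ij}\,\gamma_j(g_j^3F_j)\Big)^2\to0.$$

### B.3. Proof of Proposition B.1

Let $I(\mathfrak t)$ be the multiple Wiener integral of a tensor $\mathfrak t$ over $\mathbb R^{3n}$, not necessarily symmetric. We use three standard facts (Janson, 1997).

- $\mathbb E\,I(\mathfrak s)I(\mathfrak t)$ is zero for different orders. Otherwise it is the sum of the inner products of $\mathfrak s$ with all slot permutations of $\mathfrak t$.
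- $I(\mathfrak s)I(\mathfrak t)$ is the sum, over partial matchings between the slots of $\mathfrak s$ and those of $\mathfrak t$, of the integrals of the contracted tensors.
- On Gaussian polynomials of bounded degree, all $L^r$ norms with $2\le r<\infty$ are equivalent, uniformly in the dimension.

For a set $S$ of slots, let $\mathfrak t^S$ be the matrix whose rows are indexed by $S$ and whose columns are indexed by the other slots. Call $\mathfrak t$ *$\delta$-flat* if $\|\mathfrak t^S\|\le\delta$ for every nonempty proper $S$. Tensors of order one are $0$-flat.

**Step 1: flat tensors are nearly Gaussian.** Let $N_l=I(\mathfrak t_l)$, where the $\mathfrak t_l$ are $\delta$-flat with bounded orders and Euclidean norms. Define Wick polynomials by
$$:\!N_0N_1\cdots N_k\!:\ =N_0:\!N_1\cdots N_k\!:-\sum_{l=1}^k\operatorname{Cov}(N_0,N_l):\!\prod_{r\ne0,l}N_r\!:.$$
We claim that

$$\big\|:\!N_1\cdots N_k\!:-\,I(\mathfrak t_1\otimes\cdots\otimes\mathfrak t_k)\big\|_{L^2}\le C\delta.\tag{10}$$

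Expand $I(\mathfrak t_0)I(\mathfrak t_1\otimes\cdots\otimes\mathfrak t_k)$ by the product formula. The empty matching, together with the matchings of all of $\mathfrak t_0$ to all of a single $\mathfrak t_l$, reproduces the recursion. Every other matching joins $\mathfrak t_0$ to some $\mathfrak t_l$ along a nonempty set of slots that is proper in at least one of the two. That contraction has Euclidean norm at most $C\delta$, and the remaining contractions are bounded by Cauchy–Schwarz. Induction and norm equivalence prove (10).

Taking expectations in (10) shows that each mixed moment of the $N_l$ is within $C\delta$ of its Gaussian counterpart. Thus the $N_l$ are jointly asymptotically Gaussian as $\delta\to0$.

**Step 2: trees.** Define families of tensors, indexed by the observations, recursively.

- A *basic atom* is the family of basis vectors whose integrals are $(g_j^\alpha)_j$, for some $\alpha\in\{1,2,3\}$.
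- A *monomial* is a family $\mathfrak f_j=b_j\,\mathfrak a_j^1\otimes\cdots\otimes\mathfrak a_j^k$, with bounded deterministic $b$ and atoms $\mathfrak a^l$. If $k=1$, the atom must be basic.
- A *field atom* is a family $\sum_jK_{ij}\mathfrak f_j$, where $\mathfrak f$ is a monomial.

A *tree field* is a finite sum of integrals of field atoms, with a recursive shape that does not depend on $n$. Let $\mathcal Z$ be the closure of the tree fields.

For every atom or monomial $\mathfrak t$ and every nonempty $S$,

$$\sum_j\mathfrak t_j^S(\mathfrak t_j^S)^\top\preceq CI.\tag{11}$$

This is clear for basic atoms, and it is preserved by $K$ because $\|K\|\le C$. Taking $S$ to be all slots, (11) bounds the Euclidean norm of each $\mathfrak t_j$. For a tensor product, apply (11) to one factor that meets $S$ and bound the other factors by their norms. This completes the induction.

In particular, integrals of atoms and monomials have covariance matrices of bounded norm and entries with bounded moments. So the elements of $\mathcal Z$ are u.s.i.

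Next, for every monomial and every vector $y$,

$$\sum_jy_j\mathfrak f_j\quad\text{is }C\|y\|_\infty\text{-flat}.\tag{12}$$

Only $k\ge2$ needs proof. Given a nonempty proper $S$, divide the factors into two groups, the first meeting $S$ and the second meeting its complement. Then $\mathfrak f_j^S=M_j\otimes M_j'$, and
$$\Big\|\sum_jy_j(M_j\otimes I)(I\otimes M_j')\Big\|\le\|y\|_\infty\Big\|\sum_jM_jM_j^\top\Big\|^{1/2}\Big\|\sum_jM_j'^\top M_j'\Big\|^{1/2}.$$
Now apply (11). It follows that field atoms at index $i$ are $C\epsilon_i$-flat, where $\epsilon_i=\max_j|K_{ij}|$. By (9), $\langle\epsilon\rangle\to0$.

**Step 3: covariances are nearly diagonal.** We prove two claims together, by induction on the depth of the trees.

(i) The cross-covariance matrix $\Gamma$ of the integrals of two atoms has $\varepsilon(\Gamma)\to0$.

(ii) The cross-covariance matrix $B$ of the integrals of two monomials has $\|B^{\rm off}\|_F^2=o(n)$, where $B^{\rm off}$ is its off-diagonal part.

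Claim (i) is trivial for basic atoms. Assume it for the factors of two monomials $\mathfrak f,\mathfrak f'$. If either monomial has one factor, then $B$ is diagonal.

Otherwise $\mathfrak f_j$ is a product of two tensors of bounded norm. Pairing it with $\sum_l\pm\mathfrak f_l'$ and using (12) gives $\sum_l|B_{jl}|\le C$. The same bound holds for columns. By Step 1 and Wick's formula,
$$|B_{jl}|\le C\Big(\epsilon_j+\epsilon_l+\sum_\Gamma|\Gamma_{jl}|\Big),$$
where $\Gamma$ ranges over the cross-covariance matrices of the factors. Multiplying by $|B_{jl}|$ and summing over $j\ne l$ proves (ii).

Two field atoms have covariance $KB^{\rm diag}K+KB^{\rm off}K$. A field atom and a basic atom have covariance $K$ times a bounded diagonal matrix. So (9) and (ii) give (i) at the next depth.

**Step 4: approximation of admissible functions.** Choose tree fields $\tilde Z$ close to $Z$, with exact covariances $\tilde\Sigma_j$. Since $K_{jj}=0$, $\tilde Z_j$ is uncorrelated with $g_j$.

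Substitution into an admissible function is $\|\cdot\|_*$-continuous at u.s.i. arrays, by truncation. Hence replacing $Z$ by $\tilde Z$ changes $F$ arbitrarily little. The same holds for replacing $\Sigma_j^{1/2}N$ by $\tilde\Sigma_j^{1/2}N$, with $N$ an independent standard Gaussian vector, because $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|^2\le\|\Sigma-\tilde\Sigma\|$.

Now fix $\tilde Z$ and $\delta>0$. By Arzelà–Ascoli, the triples $(F_j,\rho'(u_j),\tilde\Sigma_j)$ lie in a compact family. So a fixed finite set of polynomials contains, for each $j$, a $P_j$ within $\delta$ of $F_j$ in $L^2(N(0,I_3\oplus\tilde\Sigma_j))$.

At indices where $\epsilon_j\to0$, Step 1 transfers this bound to the actual law of $(g_j,\tilde Z_j)$, up to $o(1)$. Indeed, along convergent subsequences the integrand has polynomial growth and its limit is continuous off a Gaussian null set. The remaining $o(n)$ indices contribute bounded amounts.

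Expand $P_j$ in Wick polynomials and apply (10). This shows that $F$ is a $\|\cdot\|_*$-limit of arrays

$$b_j^0+\sum_lb_j^l\tilde Z_j^l+\sum_{\mathfrak f}I(\mathfrak f_j),\tag{13}$$

with bounded coefficients and finitely many monomials. The constant term, the term linear in $\tilde Z_j$ and the term linear in $g_j^3$ are orthogonal projections of $P_j$ under the Gaussian law. In averaged mean square, therefore, $b_j^0$ approximates $\gamma_jF_j$, and the coefficient of $g_j^3$ approximates $\gamma_j(g_j^3F_j)$. If $F$ is centered, the first two terms of (13) are small and can be dropped. By Step 1, the second moments of the approximants approach $\gamma_j(F_jF_j')$ on average over $j$.

**Step 5: conclusion.** Each assertion is stable under these approximations, because $K$ and $R$ have bounded norm. It suffices to check them for (13).

The nonconstant terms have mean zero and covariance matrices of bounded norm, which gives (a).

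For (b), $K$ maps sums of monomials to tree fields. By (ii),
$$\sum_i|(RB^{\rm off}R^\top)_{ii}|\le C\sqrt n\,\|B^{\rm off}\|_F=o(n).$$

For (c), the tensor $\sum_jR_{ij}\mathfrak f_j$ has bounded norm by (11) and is $C\max_j|R_{ij}|$-flat by (12). Step 1 and (b) give the normal approximation. Gaussian integration by parts turns $\mathbb E_3[(v_i^\top g^3)I(\mathfrak t)]$ into $\mathbb E_3$ of a sum of integrals of $\mathfrak t$ contracted with $v_i$ in one slot. For order at least two, flatness makes these negligible. The monomials of order one give the stated sum. ∎

## C. An approximate solution with known distribution

For $z\in\mathbb R$, put
$$\Delta_j(z)=u_j+z+\tau_j(Y_j-\tfrac12),\qquad f_j(z)=Y_j-\rho'(\Delta_j(z))+a_jz.$$
If $z\sim N(0,\tau_j)$ is independent of $Y_j$, then (2) shows that $f_j$ is centered and has variance $a_jq_j$. Let $\varsigma_j=\mathbb Ef_j'(z)^2=\operatorname{Var}\rho''(\Delta_j(z))$. Since $\rho''\le\frac14$ and $\tau_j\le2$,

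$$\tau_j\varsigma_j\le\tau_j(a_j/4-a_j^2)\le\tfrac12a_jq_j.\tag{14}$$

**Lemma C.1.** *There is $Z\in\mathcal Z$, independent of $g^3$ and with profile $\tau$, such that $Z\simeq Kf(Z)$.*

*Proof.* Set $Z^{(0)}=K(\sqrt{aq}\,g^2)$ and $Z^{(k+1)}=Kf(Z^{(k)})$. By Proposition B.1(b) and (7), each pair $(Z^{(k)},Z^{(k+1)})$ has a profile with both diagonal entries equal to $\tau_j$. Let $\delta_j^{(k)}$ be the variance of their difference under that profile.

For centered jointly Gaussian $z,z'$ with common variance $\tau_j$,
$$\mathbb E(f_j(z)-f_j(z'))^2\le\varsigma_j\,\mathbb E(z-z')^2.$$
This follows from the Hermite expansion and the inequality $1-r^l\le l(1-r)$ for $|r|\le1$. Hence $\delta_i^{(k+1)}\le\sum_jK_{ij}^2\varsigma_j\delta_j^{(k)}$. By (7) and (14), $\delta^{(k)}\le2^{2-k}\tau$.

Take $Z=Z^{(k_n)}$, with $k_n\to\infty$ slowly enough. Then $\|Z-Z^{(k)}\|_*\to0$ as $k\to\infty$. The fixed-point relation follows because $f$ is Lipschitz. ∎

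Define
$$m^*=\rho'(\Delta(Z)),\qquad A=w(m^*),\qquad h^*=\tau A,\qquad d^*=\frac A{1-h^*},\qquad\eta^*=u+Z+\tau(Y-m^*).$$
Each $(m_j^*,h_j^*,0)$ is a state with attached values $(\eta_j^*,d_j^*)$. The array $\eta^*$ is u.s.i., and $\|\log A\|_*+\|\log d^*\|_*\le C$. By (8),

$$\eta^*-u\simeq\bar G(f(Z)/q),\qquad H\eta^*\simeq\eta^*,\qquad H(Y-m^*)\simeq0.\tag{15}$$

It remains to check the leverage equation. Call unit vectors $v_1,\dots,v_p$ *regular* if $\|\sum_kv_kv_k^\top\|\le C$ and $n^{-1}\sum_k\|\bar Gv_k\|_\infty\to0$.

**Lemma C.2.** *For each fixed $s\ge0$, $\ \|h^s(d^*)-h^*\|_*\le C\sqrt s$. For regular $(v_k)$,*
$$\lim_{s\to0}\limsup_n\frac1n\sum_k\mathbb E\big(v_k^\top[G(d^*+s)-\bar G]v_k\big)^2=0.$$

*Proof.* We approximate the action of $G(d^*+s)$ on $g^3$. Put
$$\tilde f(z)=(1-h^*)g^3-(A-a)z,$$
and iterate $z^{(k+1)}=K\tilde f(z^{(k)})$ from $z^{(0)}=0$.

Under a Gaussian profile in which the $z$ variables are uncorrelated with $Z$, the function $\tilde f$ is centered and orthogonal to $f(Z)$. Proposition B.1(b) therefore preserves this property along the iteration. The variance profiles of successive differences satisfy $\delta^{(0)}\le C\tau$, by (7), and $\delta_i^{(k+1)}=\sum_jK_{ij}^2\varsigma_j\delta_j^{(k)}$. As in Lemma C.1, the iterates and their profiles converge geometrically. We obtain $z\in\mathcal Z$ with $z\simeq K\tilde f(z)$.

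Let $\tilde\eta=(1-h^*)(z+\tau g^3)$ and $\tilde\psi=\tilde f(z)-az$. Direct substitution gives $\tilde\eta=z+\tau\tilde\psi$ and $\tilde\psi=g^3-d^*\tilde\eta$. By (8),
$$\tilde\eta\simeq\bar G(\tilde f(z)/q),\qquad H(g^3-d^*\tilde\eta)\simeq0.$$
For $s>0$, put $e=G(d^*+s)g^3-\tilde\eta$. Then $He\simeq e$ and $H((d^*+s)e+s\tilde\eta)\simeq0$, so
$$\mathbb E\big\langle(d^*+s)e^2+s\,\tilde\eta e\big\rangle\to0.$$
Consequently
$$\|e\|_*\le C,\qquad\|\sqrt{d^*}e\|_*\le C\sqrt s,\qquad\|e\|_*^2\le\limsup_n\mathbb E\langle|\tilde\eta e|\rangle.$$
Split the last average according to whether $d_j^*\ge\delta$. It is at most $C\sqrt{s/\delta}+C\|\tilde\eta\,1\{d^*<\delta\}\|_*$. Since $\tilde\eta$ is u.s.i. and $\|\log d^*\|_*\le C$, we conclude that $\|e\|_*\to0$ as $s\to0$.

The weights $d^*$ do not depend on $g^3$. Hence
$$h^s(d^*)_j=d_j^*\,\mathbb E_3[g_j^3(\tilde\eta_j+e_j)]=h_j^*+A_j\,\mathbb E_3[g_j^3z_j]+d_j^*\,\mathbb E_3[g_j^3e_j].$$
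The middle term is $\simeq0$ by Proposition B.1(c) with $R=K$, since $K_{jj}=0$. The last term has seminorm at most $C\sqrt s$. This proves the first claim for $s>0$.

For $s=0$, note that $h^0(d^*)\ge h^s(d^*)$ for every $s>0$, and that
$$\langle h^0(d^*)\rangle=p/n=\langle\tau a\rangle=\mathbb E\langle h^*\rangle+o(1).$$
Thus $\limsup_n\mathbb E\langle|h^0(d^*)-h^*|\rangle\le C\sqrt s$ for every $s>0$. All entries are bounded, so the claim follows.

Finally,
$$v_k^\top G(d^*+s)v_k=\mathbb E_3\big[(v_k^\top g^3)\,v_k^\top(\tilde\eta+e)\big].$$
Apply Proposition B.1(c) with $R_{kj}=(\bar Gv_k)_j/q_j$. Since $\gamma_j(g_j^3\tilde f_j)=q_j$, the $\tilde\eta$ term is approximated by $v_k^\top\bar Gv_k$. The averaged mean square of the $e$ term is at most $C\|e\|_*^2+o(1)$. ∎

## D. Proofs of Theorems 5.1 and 5.3

### D.1. Comparison with the estimator

Let $h^\circ=h^{\lambda^6}(d^*)$ and
$$\mathcal E=|\hat m-m^*|_n^2+|\hat h-h^*|_n^2+\langle\hat\nu A\rangle.$$
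Apply Lemma A.2 to $\hat d$ and $d^*$. Since $\phi$ is 3-Lipschitz in each argument,
$$\tfrac12\big\langle(\hat h-h^*)\log(\hat d/d^*)\big\rangle\ge\langle\phi(\hat h,h^*)\rangle-|h^\circ-h^*|_n\big(3+|\log(\hat d/d^*)|_n\big).$$
Because $\tau\le2-c$, we have $\hat h+h^*\le1-c/4$ and $A-h^*/2\ge cA/2$. Adding Lemma A.1 gives

$$\big\langle(\hat m-m^*)(\hat\eta-\eta^*)\big\rangle\ge\frac c4\,\mathcal E-|h^\circ-h^*|_n\big(3+|\log(\hat d/d^*)|_n\big).\tag{16}$$

From (4),
$$H(Y-\hat m)=\lambda\hat\eta,\qquad|\hat\eta|_n\le1/\lambda,\qquad|\operatorname{logit}\hat m_j|\le|\hat\eta_j|+1,\qquad\hat\nu_j\le6\log(1/\lambda).$$
Hence $|\log\hat d|_n\le C/\lambda$. By Lemma C.2, the error term in (16) has expectation at most $C\lambda^2+o(1)$. By (15), the left side equals $-\lambda\langle\hat\eta(\hat\eta-\eta^*)\rangle$ up to a term that vanishes in $L^1$. Therefore

$$\limsup_n\mathbb E\Big[\frac c4\,\mathcal E+\lambda|\hat\eta-\eta^*|_n^2+\lambda\langle\eta^*(\hat\eta-\eta^*)\rangle\Big]\le C\lambda^2.\tag{17}$$

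It follows that $\limsup_n\mathbb E\mathcal E\le C\lambda$ and $\|\hat\eta-\eta^*\|_*\le C$.

Choose $j$ uniformly at random, and let $n\to\infty$ and then $\lambda\to0$. The variables $\hat m_j-m_j^*$, $\hat h_j-h_j^*$ and $\hat\nu_j A_j$ tend to zero in probability, while $1/A_j$ is tight. Thus $\hat\nu_j$, $\hat\tau_j-\tau_j$ and $\hat\eta_j-\eta_j^*$ also tend to zero in probability.

Since $\eta^*$ is u.s.i. and $\hat\eta-\eta^*$ is bounded in mean square, $\mathbb E\langle|\eta^*(\hat\eta-\eta^*)|\rangle\to0$. Dividing (17) by $\lambda$ now gives

$$\lim_{\lambda\to0}\Big(\|\hat\eta-\eta^*\|_*+\|\hat\tau-\tau\|_*+\|\hat\omega-(u+Z)\|_*\Big)=0.\tag{18}$$

### D.2. Proof of Theorem 5.1

**Part 1.** Proposition B.1(a) gives $\mathbb Ef(Z)\simeq0$. Combine this with (15) and (18).

**Part 2.** By (18) and Cauchy–Schwarz, we may replace $(\hat\omega,\hat\tau)$ by $(u+Z,\tau)$. Since $u$ and $Z$ are u.s.i., we may then truncate $\Psi$ to a bounded Lipschitz function. Proposition B.1(a) applies.

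**Part 3.** Take $\Psi=\omega^2-\tau$ in part 2. For uniformity, let $e_n(\lambda)$ be the supremum of $\mathbb E\min(1,|\hat\kappa^2-\kappa^2|)$ over the allowed $\beta_*$. Suppose that $\limsup_ne_n(1/k)>\delta>0$ for infinitely many $k$. For these $k$, choose disjoint infinite sets of sample sizes, together with coefficients whose error exceeds $\delta$. Their union is a single sequence that contradicts the convergence just proved. Hence $\limsup_ne_n(1/k)\to0$, and a diagonal argument supplies $\lambda_n$.

**Part 4.** On $\mathcal A$, inequality (16) holds with $\hat\nu=0$ and $h^\circ=h^0(d^*)$, and both $|\hat\eta|_n$ and $|\log\hat d|_n$ are bounded. Lemma C.2 and (15) give $\mathbb E[\mathcal E1_{\mathcal A}]\to0$. Convergence at a random index follows as before. The fourth-moment bound upgrades it to convergence in mean square on $\mathcal A$. The arguments for parts 2 and 3 are then unchanged. ∎

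### D.3. Proof of Theorem 5.3

Let $v_k$ be the $k$th column of $X(X^\top X)^{-1}$, normalized to unit length. Since $cX^\top X\preceq J\preceq\frac12X^\top X$, the hypotheses make $(v_k)$ regular, and $v_k^\top\bar Gv_k\ge2$. With $s=\lambda^{1/5}$,
$$\frac{\hat\beta_k-\beta_{*,k}}{\hat s_k}=\frac{v_k^\top(\hat\eta-u)}{\sqrt{v_k^\top G(\hat d+s)v_k}}.$$

By (15) and (18), the numerator is approximated in averaged mean square by $(Rf(Z))_k$, where $R_{kj}=(\bar Gv_k)_j/q_j$. By Proposition B.1(c), for all but $o(p)$ indices this variable is asymptotically normal with mean zero and variance
$$\sum_j(\bar Gv_k)_j^2\,\bar d_j=v_k^\top\bar Gv_k.$$

For the denominator, $((1-e^{-\hat\nu})d^*)^2\le\hat\nu A$, so $|\hat d-d^*|_n^2\le C\mathcal E$. The resolvent identity gives
$$\frac1n\mathbb E\|G(\hat d+s)-G(d^*+s)\|_F^2\le Cs^{-4}\,\mathbb E\mathcal E\le C\lambda^{1/5}+o(1).$$
Together with Lemma C.2, this shows that $v_k^\top G(\hat d+s)v_k-v_k^\top\bar Gv_k\to0$ in averaged mean square. Slutsky's lemma completes the proof. ∎

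## E. Proofs for Section 4

**Proposition 4.2.** Since $G(d)$ does not depend on $M$, take $M=I$. The standard net argument gives $\|X\|\le C\sqrt n$ eventually, almost surely. We bound probabilities on the event where this holds and $X^\top X\succeq c_0nI$.

Fix $t$, $\zeta>0$ and $\delta>0$. Write $D=\operatorname{diag}(d)$ and let
$$G_\zeta(d)=X(X^\top DX+\zeta nI)^{-1}X^\top.$$
Then $\|G_\zeta(d)-G(d)\|\le C_t\zeta$. The map $G_\zeta$ is Lipschitz from the supremum norm to the operator norm. So it suffices to treat $G_\zeta$ on a grid of $e^{O(n)}$ weight vectors.

Suppose that $\varepsilon(G_\zeta(d))>2\delta$. Since the entries are at most $1/t$, at least $\delta tn$ rows contain an off-diagonal entry exceeding $\delta$ in absolute value. For any fixed $k$ and large $n$, there is thus a set $S$ of at most $2k$ indices with $\|G_\zeta(d)_{SS}^{\rm off}\|_F^2\ge k\delta^2$.

Put $T=\zeta nI+\sum_{j\notin S}d_jx_jx_j^\top$ and $\Gamma=X_ST^{-1}X_S^\top$. Woodbury's formula gives
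$$G_\zeta(d)_{SS}=D_S^{-1}-D_S^{-1}(D_S^{-1}+\Gamma)^{-1}D_S^{-1}.$$
Comparing with the same expression for the diagonal part of $\Gamma$ shows that $\|\Gamma^{\rm off}\|_F^2\ge t^4k\delta^2$.

Now fix $d$ and $S$. We have $\|\Gamma^{\rm off}\|_F^2=2\sum_{i\in S}\|B_ix_i\|^2$, where $B_i$ has rows $x_j^\top T^{-1}$ for $j\in S$, $j<i$. On our event, $\|B_i\|\le C/(\zeta\sqrt n)$. Replace $B_i$ by zero whenever this bound fails.

Condition on the rows outside $S$ and on the earlier rows of $S$. A $\frac12$-net of the unit sphere in at most $2k$ dimensions gives
$$\mathbb E\exp(c_1n\|B_ix_i\|^2)\le2\cdot5^{2k},$$
where $c_1>0$ does not depend on $k$. The bad event therefore has probability at most $C_k\exp(-c_1t^4\delta^2kn/2)$. For large $k$, a union bound over the grid and over $S$ is summable in $n$. Apply Borel–Cantelli, and let $\delta,\zeta\to0$. ∎

**Proposition 4.4.** For $t>0$, let $p_0,p_1$ be the densities of $\Delta$ given $Y=0,1$, and let $\mu=\rho'(u)$. By Cauchy–Schwarz,
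$$a(u,t)=\rho''(u)\int\frac{p_0p_1}{\mu p_1+(1-\mu)p_0}\ge\rho''(u)\Big(\int\sqrt{p_0p_1}\Big)^2=e^{-t/4}\rho''(u).$$
Equality holds at $t=0$. For $\tau\in[0,1.98]^n$ we thus have $\bar d_i\ge e^{-0.495}\rho''(u_i)$. The right side of the first equation in (5) is then at most $\frac65e^{0.495}<1.98$. Brouwer's theorem gives a solution in this cube, and $J\succeq e^{-1/2}J_0$. ∎

**Proposition 4.5.** For part 1, the classical leave-one-out variance is at most $1/(5\rho''(1))<6/5$, so Proposition 4.4 applies.

The function $b^2$ is not a polynomial in $\rho'(b)$ on $[-1,1]$. Otherwise the identity would extend analytically to $\mathbb R$, where such a polynomial is bounded. By Hahn–Banach, there are two probability laws on $[-1,1]$ with the same values of $\mathbb E\rho'(b)^l$ for $l\le k$ and different values of $\mathbb Eb^2$. Draw the group effects independently from either law. The two marginal distributions of $Y$ coincide, while $\kappa^2$ converges to two different constants.

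For part 2, draw $y$ from the law of $Y$. If $y$ is separable, scale a separating vector to obtain $\beta_y$ with signal strength at least $L$ and $\mathbb P_{\beta_y}(Y=y)\ge1-1/n$. Otherwise let $\beta_y$ be any vector with signal strength at least $L$. Responses drawn under $\beta_y$ equal $y$ with probability at least $\pi-1/n$, which bounds the total variation distance. ∎
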